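\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}} \def\R{\mathbb{R}} \def\X{\mathcal{X}} \def\Sg{\mathcal{S}} \def\Gh{\mathcal{G}}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\w{\mathbf{w}}
\def\g{\mathbf{g}} \def\m{\mathbf{m}} \def\s{\mathbf{s}} \def\n{\mathbf{n}}
\def\ub{\mathbf{u}} \def\vb{\mathbf{v}} \def\Gb{\mathbf{G}} \def\Lb{\mathbf{L}} \def\Mb{\mathbf{M}}
\def\bsig{\bm{\sigma}} \def\bmu{\bm{\mu}} \def\bxi{\bm{\xi}} \def\bzeta{\bm{\zeta}} \def\bell{\bm{\ell}}
\def\xb{\overline{\x}} \def\xin{\x_{\mathrm{init}}} \def\LE{L_{\mathrm{E}}} \def\eb{\bar\epsilon}
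\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\unif}{Unif}
\allowdisplaybreaks

\title{\textbf{StoSignum: One Sign Step per Gradient Suffices\\ for Optimal Non-smooth Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-based optimizers move all weights by the same amount and choose only the directions. Yu, Pan, Liu, Zou and Zhang (2026) obtained optimal rates for non-smooth problems from a stochastic sign operator, under two restrictions. Their bounds depend on the largest stochastic gradient of the whole run. Also, their non-convex algorithm applies sign steps to an auxiliary vector, while the weights move in full precision. We remove both restrictions. For non-convex objectives, a momentum method that makes one sign step on the weights per gradient finds $(\delta,\epsilon)$-$\ell_{1,\infty}$-stationary points in $O(\delta^{1/2}\epsilon^{-3/2-p/(p-1)})$ steps, assuming only that the noise has a finite $p$-th moment, $p\in(1,2]$. For $p=2$ this is the rate $\delta^{1/2}\epsilon^{-7/2}$ that is optimal among all first-order methods. The proof is an entropy argument: momentum forgets information so slowly that the next gradient is nearly uncorrelated with the rounding error of the sign. For online convex optimization, we give a sign method whose regret is governed by the sum of the $\lceil\sqrt T\rceil$ largest gradient magnitudes in each coordinate. For its step sizes, this is optimal for every list of magnitudes. Its expected regret is $O(T^{1/p})$ without knowledge of $p$, whereas StoSignSGD can have linear regret already for $p=2$.
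\end{abstract}

\section{Introduction}

A \emph{sign step} is an update $\x\leftarrow\x-\eta\s$ with a scalar $\eta>0$ and $\s\in\{\pm1\}^d$. SignSGD and its momentum version Signum~\cite{bernstein} make one such step per stochastic gradient. Their updates take one bit per coordinate, which is useful in distributed and low-precision training. On non-smooth objectives, however, the deterministic sign can fail to converge~\cite{karimireddy}.

Yu et al.~\cite{yu} addressed this failure with StoSignSGD, which adds uniform noise inside the sign. They assume that the stochastic gradients $\g_1,\dots,\g_T$ satisfy
\begin{equation}\label{eq:max}
\E\Big[\max_{t\le T}g_{t,i}^2\Big]\le M_i^2\qquad\text{for every coordinate }i.
\end{equation}
Their Theorem~1 gives regret $O(D\norm{\Mb}_1\sqrt T)$ on convex sets of $\ell_\infty$-diameter $D$. Their Theorem~3 finds a $(\delta,\epsilon)$-$\ell_{1,\infty}$-stationary point of a non-convex function with initial gap $\Delta_f$ from $O(\Delta_f\norm{\Mb}_1^2\delta^{1/2}\epsilon^{-7/2})$ gradients.

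Two gaps remain. First, noise of unit variance can force $M_i$ to be of order $\sqrt T$, and then both bounds are vacuous. Second, the algorithm of their Theorem~3 does not make sign steps on the weights. It makes them on a real-valued direction, along which the weights then move. The version used in their experiments does make sign steps on the weights, but it has no non-convex guarantee. Propositions~\ref{prop:linear} and~\ref{prop:stuck} show that a better analysis of those algorithms cannot close either gap.

The second gap is the harder one. After a random sign step, the next gradient is evaluated at a point that depends on the drawn signs. Without smoothness, that gradient may be fully correlated with the rounding error, even though the error has mean zero. We bound this correlation by the information that the new iterate carries about the signs. Each unit of such information raises the joint entropy of weights and momentum. A momentum update with parameter $\beta$ lowers this entropy by at most $d\ln(1/\beta)$, whatever the objective. From a random start, therefore, little information can be revealed per step.

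The contributions of this paper are the following.
\begin{itemize}
\item \textbf{Sign steps on the weights attain the optimal non-convex rate} (Theorem~\ref{thm:nonconvex}). If the noise has coordinate-wise $p$-th moments $\sigma_i^p$, our method StoSignum needs, for small $\epsilon$,
\[
O\Big(\Delta_f\,\delta^{1/2}\epsilon^{-3/2}\Big[(\Lambda/\epsilon)^2+(\norm{\bsig}_1/\epsilon)^{p/(p-1)}\Big]\Big)
\]
gradients and equally many sign steps. With gradients taken exactly at the iterates, $\Lambda$ is $\sqrt d$ times the Euclidean Lipschitz constant. With gradients taken at randomly perturbed iterates, $\Lambda$ is the sum of the coordinate-wise Lipschitz constants. To our knowledge, no method that moves the weights by one sign step per gradient was known to attain this rate, even with exact gradients.
\item \textbf{A sharper regret bound under weaker assumptions} (Theorems~\ref{thm:oco} and~\ref{thm:lower}). We replace $\sqrt T\max_t|g_{t,i}|$ by the sum of the $\lceil\sqrt T\rceil$ largest values of $|g_{t,i}|$, on every sequence, and prove a matching lower bound. The same algorithm has the optimal expected regret under heavy-tailed noise.
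\end{itemize}
Appendix~\ref{sec:related} reviews earlier work and credits the techniques that we borrow.

\section{Algorithms and Theoretical Results}

\subsection{Preliminaries}

\paragraph{Notations}
Products ($\odot$), quotients, powers, absolute values and minima of vectors act entrywise, with $0/0=0$ and $\sign(0)=1$. The map $\clip$ truncates each entry to $[-1,1]$. For $\Gb\in\R^d_+$ let $\norm{\x}_\Gb^2=\sum_iG_ix_i^2$, and let $\Pi^\Gb_\X[\x]$ be any point of $\X$ nearest to $\x$ in this seminorm. The smallest axis-parallel box containing $\y$ and $\z$ is $\mathrm{Box}(\y,\z)$. We put $\g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$, and $\norm{\cdot}_{(k)}$ is the sum of the $k$ largest absolute entries of a vector. Differential entropy, Shannon entropy and mutual information are $h$, $H$ and $I$, in nats.

\paragraph{Problem setup and assumptions}
In round $t$ the algorithm queries a point and receives a vector $\g_t$. The expectation $\E_t$ conditions on everything that precedes this answer, including the query point. The mean $\E_t\g_t$ is a subgradient of the current loss at that point, and $\bxi_t=\g_t-\E_t\g_t$ is the noise.

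\begin{ass}[Convex setting]\label{ass:convex}
The set $\X\subseteq\R^d$ is non-empty, closed and convex, with $\ell_\infty$-diameter at most $D>0$. The losses $f_t:\X\to\R$ are convex.
\end{ass}

\begin{ass}[Non-convex setting]\label{ass:nonconvex}
The objective $f:\R^d\to\R$ is differentiable, and $f(\xin)-\inf f\le\Delta_f$. Given the past, the law of $\g_t$ depends only on the query point, and its mean is the gradient of $f$ there.
\end{ass}

\begin{ass}[Coordinate-wise moments]\label{ass:moments}
There are $p\in(1,2]$ and $\Lb,\bsig\in\R^d_+$ such that, whichever points are queried, $|\E_tg_{t,i}|\le L_i$ and $\E_t|\xi_{t,i}|^p\le\sigma_i^p$ for all $t$ and $i$.
\end{ass}

The oracle in Assumption~\ref{ass:nonconvex} is the usual one, which draws a fresh sample for each query. If it satisfies~\eqref{eq:max} for all choices of query points, then it satisfies Assumption~\ref{ass:moments} with $p=2$ and $\Lb=\bsig=\Mb$. In the non-convex setting we write $\LE=\sup_\x\norm{\nabla f(\x)}_2$, so that $\LE\le\norm{\Lb}_2$. No continuity of $\nabla f$ is assumed.

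\subsection{Stochastic Sign Operator and Information}

We use the operator of~\cite[Definition~1]{yu}, but we drop the requirement $|\m|\le\Gb$.

\begin{defn}[Stochastic sign operator]
For $\m\in\R^d$ and $\Gb$ with positive entries, let $\Sg_\Gb(\m)=\sign(\m+\Gb\odot\n)$, where $\n\sim\unif([-1,1]^d)$.
\end{defn}

Its coordinates are independent and its mean is $\clip(\m/\Gb)$. The next proposition controls the rounding error against a vector that may depend on it. It is an instance of the mutual-information bounds of~\cite{russo,xu}.

\begin{prop}\label{prop:info}
Let $(\m,\Gb)$ be a function of a random variable $V$. Let $\s=\Sg_\Gb(\m)$ with $\n$ independent of $V$, and let $\bmu=\clip(\m/\Gb)$. For every random vector $\x$ and every measurable map $\Phi$ with $\norm{\Phi(\cdot)}_2\le C$,
\[
\big|\E\inner{\Phi(\x)}{\s-\bmu}\big|\le C\sqrt{2I(\s;\x\mid V)}.
\]
\end{prop}

\begin{proof}
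The mutual information is the expected KL divergence of the law of $\s$ given $(\x,V)$ from its law given $V$. The latter is a product measure, so the divergence is at least the sum of the divergences of the marginals. By Pinsker's inequality, this sum is at least $\frac12\norm{\E[\s\mid\x,V]-\bmu}_2^2$. Now apply Cauchy--Schwarz to $\E\inner{\Phi(\x)}{\E[\s\mid\x,V]-\bmu}$.
\end{proof}

\subsection{Convex Theory}

In online convex optimization the learner plays $\x_t\in\X$ and then observes $\g_t$. We bound
\[
R_T=\max_{\ub\in\X}\sum_{t=1}^T\inner{\g_t}{\x_t-\ub}.
\]
With exact subgradients, $R_T$ dominates $\mathrm{Regret}_T(\ub)=\sum_t(f_t(\x_t)-f_t(\ub))$ for all $\ub\in\X$ at once. With stochastic subgradients, $\E\,\mathrm{Regret}_T(\ub)\le\E R_T$ for each fixed $\ub$.

Algorithm~\ref{alg:online} uses sign steps to follow a reference point $\y_t$ that runs a form of AdaGrad. Line~7 restores feasibility. It does nothing when $\z_t\in\X$, and it is ordinary clipping when $\X$ is a box. On other sets it differs from the weighted projection used in~\cite{yu}.

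\begin{algorithm}[ht]
\caption{Online Sign Tracking}\label{alg:online}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\X$, $D$, $\x_1=\y_1\in\X$, $\Gb_0=\mathbf 0$.
\FOR{$t=1,2,\dots$}
\STATE Play $\x_t$, observe $\g_t$, and set $\bell_t=|\x_t-\y_t|/D$
\STATE $\Gb_t=\sqrt{\Gb_{t-1}^2+\g_t^2}+|\g_t|\odot\bell_t$
\STATE $\y_{t+1}=\Pi_\X^{\Gb_t}[\y_t-D\g_t/\Gb_t]$
\STATE $\z_t=\x_t-(D/\sqrt t)\sign(\x_t-\y_{t+1})$
\STATE Let $\x_{t+1}$ be the Euclidean projection of $\z_t$ onto $\X\cap\mathrm{Box}(\y_{t+1},\z_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The regret guarantee is proved in Appendix~\ref{sec:proof-oco}.

\begin{thm}\label{thm:oco}
Under Assumption~\ref{ass:convex}, Algorithm~\ref{alg:online} satisfies the following for every $T\ge1$.
\begin{enumerate}
\item[(a)] For every sequence $\g_1,\dots,\g_T$, we have $R_T\le36D\sum_{i=1}^d\norm{\g_{1:T,i}}_{(\lceil\sqrt T\rceil)}$.
\item[(b)] If Assumption~\ref{ass:moments} holds, then $\E R_T\le36D\big(\norm{\Lb}_1\sqrt T+\norm{\bsig}_1T^{1/p}\big)$.
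\end{enumerate}
\end{thm}

Since $\norm{\cdot}_{(\lceil\sqrt T\rceil)}\le2\sqrt T\norm{\cdot}_\infty$, part~(a) implies the bound of~\cite[Theorem~1]{yu} up to an absolute constant. It is smaller by a factor of order $\sqrt T$ when a few outliers dominate. Part~(b) is the optimal rate that full-precision AdaGrad attains~\cite{liuoco}. The algorithm does not know $\Lb$, $\bsig$, $p$ or $T$.

\paragraph{On the design of $\Gb_t$}
During a burst of large gradients, AdaGrad moves faster than sign steps can follow. The term $|\g_t|\odot\bell_t$ adds the cost of the resulting lag to the preconditioner. This slows the reference point in the coordinates where lag is expensive.

Part~(a) is tight for every list of magnitudes, as shown in Appendix~\ref{sec:proof-lower}.

\begin{thm}\label{thm:lower}
Let $\X=[-D/2,D/2]^d$, and consider any randomized learner with $\norm{\x_{t+1}-\x_t}_\infty\le D/\sqrt t$. Prescribe $T$ non-negative numbers for each coordinate $i$. They can be ordered and given signs to form $\g_{1:T,i}$ in such a way that $\E R_T\ge\frac D{20}\sum_i\norm{\g_{1:T,i}}_{(\lceil\sqrt T\rceil)}$.
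\end{thm}

Part~(b) is false for StoSignSGD. The proof is in Appendix~\ref{sec:proof-examples}.

\begin{prop}\label{prop:linear}
For every even $T$ there is an instance with $d=D=L_1=\sigma_1=1$ and $p=2$ on which \cite[Algorithm~1]{yu}, with its step sizes $1/\sqrt{2t}$, has $\E\,\mathrm{Regret}_T(u)\ge T/72$ for a fixed comparator $u$.
\end{prop}

\subsection{Non-convex Theory}

We use the stationarity measure of~\cite[Definition~2]{yu}, which extends that of~\cite{zhangcutkosky}.

\begin{defn}[$(\delta,\epsilon)$-$\ell_{1,\infty}$-stationary point]
A point $\x$ is $(\delta,\epsilon)$-$\ell_{1,\infty}$-stationary if
\[
\norm{\nabla f(\x)}_{1,\infty}^{[\delta]}:=\inf_{\y:\,\E\y=\x}\Big\{\norm{\E\nabla f(\y)}_1+\delta\,\E\norm{\y-\x}_\infty^2\Big\}\le\epsilon,
\]
where the infimum is over random vectors $\y$. The $\ell_{2,2}$ version uses the Euclidean norm in both terms.
\end{defn}

The practical version of StoSignSGD~\cite[Algorithm~3]{yu} performs $\x_{t+1}=\x_t-\eta_t\Sg_{\Gb_t}(\m_t)$. Here $\m_t$ is a momentum started at $\m_1=\g_1$, and $\Gb_t=\max_{j\le t}|\m_j|$. This method can stay away from all stationary points (Appendix~\ref{sec:proof-examples}).

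\begin{prop}\label{prop:stuck}
Fix any momentum parameter and any rational step sizes $\eta_1,\dots,\eta_T$. There is an instance with $d=2$, $\Lb=(3,3)$, $\Delta_f=3$ and exact gradients on which this method almost surely satisfies $\norm{\nabla f(\x)}^{[\delta]}_{1,\infty}\ge\min\{2,\delta/4\}$ for every $\x$ in the convex hull of its iterates.
\end{prop}

Algorithm~\ref{alg:nonconvex} keeps the form of this update and makes three changes. The initial state is random. The learning rate is multiplied by one exponential scalar, as in~\cite{zhangcutkosky}. The noise scale $\Gb_t$ grows by doubling and may be smaller than $|\m_t|$. In \emph{plain mode}, gradients are taken exactly at the iterates. In \emph{smoothed mode}, they are taken at independently perturbed iterates. In both modes the weights move only by sign steps. All random draws are independent.

\begin{algorithm}[ht]
\caption{StoSignum}\label{alg:nonconvex}
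\begin{algorithmic}[1]
\STATE \textbf{Input:} $\xin\in\R^d$, integers $K,N\ge2$, and $\eta,\gamma>0$.
\STATE Set $T=KN$, $\beta=1-1/N$, $\rho=\eta\sqrt N$, $\vb_0=\mathbf 0$, $\Gb_0=(\gamma,\dots,\gamma)$
\STATE Draw $\x_0\sim\unif(\xin+[-\rho,\rho]^d)$ and $\m_0\sim\unif([-\gamma,\gamma]^d)$
\FOR{$t=1$ \textbf{to} $T$}
\STATE Draw $\s_t=\Sg_{\Gb_{t-1}}(\m_{t-1})$ and $r_t\sim\mathrm{Exp}(1)$, and set $\x_t=\x_{t-1}-\eta r_t\s_t$
\STATE Set $\bzeta_t=\mathbf 0$ (plain mode) or draw $\bzeta_t\sim\unif([-\rho,\rho]^d)$ (smoothed mode)
\STATE Query $\g_t$ at $\w_t=\x_t+\bzeta_t$, and set $\m_t=\beta\m_{t-1}+(1-\beta)\g_t$
\STATE $\vb_t=\vb_{t-1}+\frac1T\min\{\g_t^2/(N\Gb_{t-1}),\,2|\g_t|\}$
\STATE Let $G_{t,i}$ be the least of $\gamma,2\gamma,4\gamma,\dots$ that is at least $v_{t,i}$, for each $i$
\ENDFOR
\STATE \textbf{Output:} $\xb=\frac1N\sum_{t=a+1}^{a+N}\w_t$, where $a\sim\unif\{0,\dots,T-N\}$.
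\end{algorithmic}
\end{algorithm}

Our main theorem is proved in Appendix~\ref{sec:proof-nonconvex}.

\begin{thm}\label{thm:nonconvex}
Suppose that Assumptions~\ref{ass:nonconvex} and~\ref{ass:moments} hold, and let $\delta,\epsilon>0$. Put $\Lambda=\sqrt d\,\LE$ in plain mode and $\Lambda=\norm{\Lb}_1$ in smoothed mode. Set
\begin{gather*}
N=\Big\lceil\max\Big\{2,\ (480\Lambda/\epsilon)^2,\ (480\norm{\bsig}_1/\epsilon)^{p/(p-1)}\Big\}\Big\rceil,\qquad
\eta=\frac1{6N}\sqrt{\frac\epsilon\delta},\qquad \gamma=\frac\epsilon{240d},\\
K=\big\lceil\max\{144\Delta_f\delta^{1/2}\epsilon^{-3/2},\ K_0\}\big\rceil,
\end{gather*}
where $K_0=2+\ln N$ in plain mode and $K_0=2$ in smoothed mode. Then Algorithm~\ref{alg:nonconvex} makes $T=KN$ queries and $T$ sign steps, and its output satisfies $\E\norm{\nabla f(\xb)}^{[\delta]}_{1,\infty}\le\epsilon$.
\end{thm}

The term $K_0$ is inactive for small $\epsilon$. For $p=2$, smoothed mode therefore has complexity
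\[
O\big(\Delta_f(\norm{\Lb}_1+\norm{\bsig}_1)^2\delta^{1/2}\epsilon^{-7/2}\big).
\]
This is the bound of~\cite[Theorem~3]{yu}, now with sign steps on the weights and with bounded variance in place of~\eqref{eq:max}. As there, the scales of individual coordinates need not be known.

Plain mode has $\sqrt d\,\LE$ in place of $\norm{\Lb}_1$. This is $O(\norm{\Lb}_1)$ when the $L_i$ are comparable. It can be smaller by a factor $\sqrt d$, as for $f(\x)=(1+\norm{\x}_2^2)^{1/2}$, and it can be larger by that factor when one coordinate dominates. The noise term has no explicit dimension factor in either mode. It is the leading term as $\epsilon\to0$ whenever $p<2$ and $\bsig\ne\mathbf 0$.

\begin{remark}[Tightness]
The proof uses $\bsig$ only through inequality~\eqref{eq:theta} below. If $p=2$ and $\E_t\norm{\bxi_t}_2^2\le\LE^2$, Cauchy--Schwarz gives that inequality with $\sqrt d\,\LE$ in place of $\norm{\bsig}_1$. Plain mode then has leading term $O(\Delta_fd\LE^2\delta^{1/2}\epsilon^{-7/2})$.

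The factor $d$ here is not a price of sign steps. Let $d=2^n$, and let the rows of $U$ list $\{\pm d^{-1/2}\}^n$. Then $U^\top U=I$, and $\norm{U\vb}_1\ge\sqrt{d/2}\,\norm{\vb}_2$ by Khintchine's inequality. Passing from $F:\R^n\to\R$ to $f(\x)=F(U^\top\x)$ preserves the gap, the Euclidean Lipschitz constant and the variance. If $\x$ is $(\delta,\epsilon)$-$\ell_{1,\infty}$-stationary for $f$, then $U^\top\x$ is $(\delta',\epsilon')$-$\ell_{2,2}$-stationary for $F$, with $\delta'=\sqrt2\,\delta d^{-3/2}$ and $\epsilon'=\epsilon\sqrt{2/d}$. So the lower bound $\Omega(\Delta_f\LE^2(\delta')^{1/2}(\epsilon')^{-7/2})$ of~\cite[Corollary~5.1]{zhangcutkosky}, in the parameter range where it is proved, becomes $\Omega(\Delta_fd\LE^2\delta^{1/2}\epsilon^{-7/2})$ for unrestricted stochastic first-order methods.
\end{remark}

Appendix~\ref{sec:goldstein} gives the corresponding guarantee for Goldstein stationarity.

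\section{Conclusion}

One sign step per gradient is enough for optimal rates in non-smooth optimization, and no bound on the largest stochastic gradient is needed. Our constants are larger than those of~\cite{yu}, our algorithms store one more vector, and we report no experiments. It remains open whether $\Lambda=\norm{\Lb}_1$ is attainable with one sign step per gradient and unperturbed queries when the $L_i$ are very unbalanced.

\appendix

\section{Related Work}\label{sec:related}

\paragraph{Sign-based optimization}
Karimireddy et al.~\cite{karimireddy} gave non-smooth counterexamples for SignSGD, and Proposition~\ref{prop:stuck} uses a periodic variant of one of them. They restored convergence on convex problems and on smooth problems by error feedback with a data-dependent step length. As reported in~\cite{yu}, counterexamples for Signum and Lion appear in~\cite{yufinite}. Non-convergence of Muon is shown in~\cite{parshakova}. Stochastic signs were used before~\cite{yu} in~\cite{jin,safaryan,chzhen}. The heavy-tailed guarantees for sign methods in~\cite{yuheavy} require a smoothness condition.

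\paragraph{Non-smooth optimization}
Finite-time guarantees for Goldstein stationarity begin with~\cite{zhang}. The optimal stochastic rate and its $\ell_{1,\infty}$ version are due to~\cite{cutkosky}. Exponential scaling and its link to momentum come from~\cite{zhangcutkosky}, and coordinate-wise clipped momentum is analyzed in~\cite{ahn}. Heavy tails are treated in~\cite{liuhp,liuoco}. Liu~\cite{liuadam} proves the rate $T^{-2/13}$ for Adam with a randomly scaled learning rate, where the optimal exponent is $2/7$. All these methods move the weights along real-valued vectors. Kornowski~\cite{kornowski} shows that zero-respecting algorithms cannot improve the Euclidean rates even with exact gradients.

\paragraph{Techniques}
Algorithm~\ref{alg:online} combines AdaGrad~\cite{adagrad,mcmahan} with error feedback on the iterates, as in~\cite{efp}. Learning rates that account for lag are familiar from delayed online learning~\cite{delay}. The Huber potential used below is the smoothed potential of perturbed-leader algorithms~\cite{abernethy}, and accumulating its curvature errors in $\vb_t$ follows AdaFTRL~\cite{orabona}. Smoothed mode uses randomized smoothing~\cite{smoothing}. That momentum discards only $\ln(1/\beta)$ nats per coordinate and step was used in~\cite{maclaurin} to reverse training runs. Entropy balances for feedback systems appear in~\cite{touchette}. We know of no earlier use of these two ideas to control rounding errors in non-smooth optimization.

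\section{Analysis}

\subsection{Proof of Theorem~\ref{thm:oco}}\label{sec:proof-oco}

Let $\Gamma_t=\norm{\Gb_t}_1$. The vectors $\Gb_t$ are entrywise non-decreasing, and $\bell_t\in[0,1]^d$.

\paragraph{Regret}
Put $q_t=\sum_ig_{t,i}^2/G_{t,i}$. Since $\sqrt{G_{t-1,i}^2+g_{t,i}^2}-G_{t-1,i}\ge g_{t,i}^2/(2G_{t,i})$, we have
\[
\Gamma_t-\Gamma_{t-1}\ge q_t/2+\inner{|\g_t|}{\bell_t}.
\]
Projection does not increase the $\Gb_t$-distance to a point $\ub\in\X$. Hence
\[
\norm{\y_{t+1}-\ub}_{\Gb_t}^2\le\norm{\y_t-\ub}_{\Gb_t}^2-2D\inner{\g_t}{\y_t-\ub}+D^2q_t.
\]
Moreover, $\norm{\y_t-\ub}^2_{\Gb_t}\le\norm{\y_t-\ub}^2_{\Gb_{t-1}}+D^2(\Gamma_t-\Gamma_{t-1})$ and $\inner{\g_t}{\x_t-\y_t}\le D\inner{|\g_t|}{\bell_t}$. Together these give
\begin{equation}\label{eq:master}
2D\inner{\g_t}{\x_t-\ub}+\norm{\y_{t+1}-\ub}^2_{\Gb_t}\le\norm{\y_t-\ub}^2_{\Gb_{t-1}}+3D^2(\Gamma_t-\Gamma_{t-1}).
\end{equation}
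Summing over $t$ yields $R_T\le\frac32D\Gamma_T$.

\paragraph{Lag}
Fix $i$ and let $e=|x_{t,i}-y_{t+1,i}|/D$. The number $x_{t+1,i}$ lies between $z_{t,i}$ and $y_{t+1,i}$, so $\ell_{t+1,i}\le|e-t^{-1/2}|$. If $e\ge t^{-1/2}$, then $(\ell_{t+1,i}+t^{-1/2})^2\le e^2$. Otherwise $\ell_{t+1,i}\le t^{-1/2}$. In both cases,
\[
\ell_{t+1,i}^2+2t^{-1/2}\ell_{t+1,i}\le e^2+3/t.
\]
Multiply by $G_{t,i}$, sum over $i$, and apply~\eqref{eq:master} with $\ub=\x_t$. With $P_t=\norm{\bell_t}^2_{\Gb_{t-1}}$ we obtain
\[
2t^{-1/2}\inner{\Gb_t}{\bell_{t+1}}\le P_t-P_{t+1}+3(\Gamma_t-\Gamma_{t-1})+3\Gamma_t/t.
\]
Now multiply by $\sqrt t$ and sum over $t<T$. Since $0\le P_t\le\Gamma_T$, summation by parts bounds $\sum_t\sqrt t\,(P_t-P_{t+1})$ by $\sqrt T\,\Gamma_T$. The other two sums are at most $3\sqrt T\,\Gamma_T$ and $6\sqrt T\,\Gamma_T$. Therefore
\begin{equation}\label{eq:lag}
\sum_{t=1}^T\inner{\Gb_{t-1}}{\bell_t}\le5\sqrt T\,\Gamma_T.
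\end{equation}

\paragraph{Size of the preconditioner}
Take any numbers $a_i\ge0$, and let $J_{t,i}$ be the indicator of $G_{t-1,i}>10\sqrt Ta_i$. Let $\tau$ be the last $t\le T$ with $J_{t,i}=0$. It exists because $G_{0,i}=0$. For $A,B\ge0$ we have $\sqrt{(A+B)^2+g^2}\le A+\sqrt{B^2+g^2}$, so induction from time $\tau$ gives
\begin{align*}
G_{T,i}&\le G_{\tau-1,i}+\norm{\g_{1:T,i}}_2+\sum_{t=\tau}^T|g_{t,i}|\ell_{t,i}\\
&\le10\sqrt Ta_i+2\norm{\g_{1:T,i}}_2+\sum_{t=1}^T|g_{t,i}|\ell_{t,i}J_{t,i}.
\end{align*}
By~\eqref{eq:lag}, $\sum_{t,i}a_i\ell_{t,i}J_{t,i}\le\Gamma_T/2$. Summing over $i$ and absorbing this term, we get
\begin{equation}\label{eq:closed}
R_T\le\tfrac32D\Gamma_T\le3D\sum_{i=1}^d\Big(10\sqrt Ta_i+2\norm{\g_{1:T,i}}_2+\sum_{t=1}^T(|g_{t,i}|-a_i)\ell_{t,i}J_{t,i}\Big).
\end{equation}

For~(a), let $k=\lceil\sqrt T\rceil$, let $a_i$ be the $k$-th largest of the $|g_{t,i}|$, and let $E_i=\sum_t(|g_{t,i}|-a_i)_+$. Then $\norm{\g_{1:T,i}}_{(k)}=ka_i+E_i$ and $\norm{\g_{1:T,i}}_2\le\sqrt Ta_i+E_i$. So the $i$-th bracket in~\eqref{eq:closed} is at most $12\norm{\g_{1:T,i}}_{(k)}$.

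For~(b), let $a_i=L_i+\sigma_i$, which is at least $\E_t|g_{t,i}|$. The factor $\ell_{t,i}J_{t,i}$ is determined before $\g_t$, so the last sum in~\eqref{eq:closed} has non-positive mean. Also, by $\norm{\cdot}_2\le\norm{\cdot}_p$ and Jensen's inequality,
\[
\E\norm{\g_{1:T,i}}_2\le L_i\sqrt T+\E\norm{\bxi_{1:T,i}}_p\le L_i\sqrt T+\sigma_iT^{1/p}.
\]
So the $i$-th bracket has mean at most $12(L_i\sqrt T+\sigma_iT^{1/p})$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Let $n=\lceil\sqrt T/4\rceil$ and $t_0=T-n+1\ge3T/4$. In each coordinate, place the $n$ largest numbers in rounds $t_0,\dots,T$ and give them one common uniform random sign. Give all other numbers independent uniform signs. Let $A=\sum_i\norm{\g_{1:T,i}}_{(n)}$.

By Jensen's inequality over the earlier signs,
\[
\E\max_{\ub\in\X}\Big\langle-\sum_t\g_t,\ub\Big\rangle=\frac D2\,\E\Big\Vert\sum_t\g_t\Big\Vert_1\ge\frac{DA}2.
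\]
For $t<t_0$ we have $\E\inner{\g_t}{\x_t}=0$. For $t\ge t_0$ we have $\E\inner{\g_t}{\x_{t_0}}=0$ and $\norm{\x_t-\x_{t_0}}_\infty\le(n-1)D/\sqrt{t_0}\le0.3D$. Thus $\E R_T\ge DA/5$, and some fixed choice of signs does at least as well. Finally, $\lceil\sqrt T\rceil\le4n$ gives $4A\ge\sum_i\norm{\g_{1:T,i}}_{(\lceil\sqrt T\rceil)}$. \qed

\subsection{Proof of Theorem~\ref{thm:nonconvex}}\label{sec:proof-nonconvex}

Let $N$ and $\gamma$ be as in the theorem. Until the last step, $\eta>0$ and the integer $K\ge K_0$ are arbitrary. Put $\eb=d\gamma=\epsilon/240$ and $\bmu_t=\clip(\m_{t-1}/\Gb_{t-1})$, and define
\[
\bar L_i^2=\frac1T\sum_{t=1}^T\E\big[\partial_if(\w_t)^2\big],\qquad
\bar\sigma_i^p=\frac1T\sum_{t=1}^T\E|\xi_{t,i}|^p,\qquad
\theta_i=\frac{\bar L_i}{\sqrt N}+\frac{\bar\sigma_i}{N^{1-1/p}}.
\]
In both modes, $\sup_\x\norm{\nabla f(\x)}_1\le\Lambda$ and $\sum_i\bar L_i\le\Lambda$; in plain mode these follow from Cauchy--Schwarz. The choice of $N$ gives
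\begin{equation}\label{eq:theta}
\sum_i\theta_i\le\frac\Lambda{\sqrt N}+\frac{\norm{\bsig}_1}{N^{1-1/p}}\le\eb.
\end{equation}

\subsubsection{The Noise Scale Stays Small}

\begin{lem}\label{lem:scale}
$\E\norm{\vb_T}_1\le6\eb$ and $\E\norm{\Gb_T}_1\le13\eb$.
\end{lem}

\begin{proof}
Since $G_{T,i}\le\gamma+2v_{T,i}$, it suffices to prove $\E v_{T,i}\le6\theta_i$. Fix $i$ and drop it from the notation. If $\theta=0$, then all $g_t$ vanish almost surely, so assume $\theta>0$. Let $\chi(z)=\min\{z^2/(N\theta),2|z|\}$. After the last round $t$ with $v_{t-1}\le\theta$, every round has $G_{t-1}\ge v_{t-1}>\theta$. Hence
\[
v_T\le\theta+\frac2T\max_t|g_t|+\frac1T\sum_t\chi(g_t).
\]
As $T\ge N$, we have $\E\max_t|g_t|\le\bar L\sqrt T+\bar\sigma T^{1/p}\le T\theta$. Next, for all real $u$ and $\xi$,
\[
\chi(u+\xi)\le\frac{2u^2}{N\theta}+\frac{3|\xi|^p}{(N\theta)^{p-1}}.
\]
For $|\xi|\le N\theta$ this follows from the first branch of $\chi$. For $|\xi|>N\theta$ it follows from the second branch and $2|u|\le u^2/(N\theta)+N\theta$. Therefore
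\[
\frac1T\sum_t\E\chi(g_t)\le\frac{2(\bar L/\sqrt N)^2}\theta+\frac{3(\bar\sigma/N^{1-1/p})^p}{\theta^{p-1}}\le\frac{2\bar L}{\sqrt N}+\frac{3\bar\sigma}{N^{1-1/p}}\le3\theta.
\]
Adding the three bounds gives $\E v_T\le6\theta$.
\end{proof}

\subsubsection{The Iterates Reveal Little about the Signs}

Let $\Gh_t=(\Gb_0,\dots,\Gb_t)$. This is a discrete random variable, which is the reason for rounding to powers of two in line~9. Define
\[
V_t=(\m_{t-1},\Gh_{t-1}),\qquad I_t=I(\s_t;\x_t\mid V_t).
\]

\begin{lem}\label{lem:entropy}
In plain mode, $\sum_{t=1}^TI_t\le12dT/N$.
\end{lem}

\begin{proof}
\emph{Entropy of the scales.} The history $\Gh_T$ is determined by the $Td$ non-negative integers $k_{t,i}=\log_2(G_{t,i}/G_{t-1,i})$. By Jensen's inequality and Lemma~\ref{lem:scale},
\[
\E\sum_{t,i}k_{t,i}=\E\sum_i\log_2(G_{T,i}/\gamma)\le d\log_213\le4d.
\]
Entropy is at most the cross-entropy against any other law. Take the product of the geometric laws $k\mapsto\frac T{T+1}(T+1)^{-k}$. This gives
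\begin{equation}\label{eq:history}
H(\Gh_T)\le Td\ln(1+1/T)+4d\ln(T+1)\le d+4d\ln(2KN).
\end{equation}

\emph{Entropy balance.} Let $S_t=h(\x_t,\m_t\mid\Gh_t)$. We use the rules in Lemma~\ref{lem:rules}. All the vectors below are integrable, so no differential entropy equals $+\infty$. Since $S_0=d\ln(2\rho)+d\ln(2\gamma)$ is finite, the following inequalities also show, by induction, that none equals $-\infty$.

Given $V_t$, the pair $(\s_t,r_t)$ is independent of $\x_{t-1}$. Given $(\s_t,r_t)$, the point $\x_t$ is a translate of $\x_{t-1}$. Hence
\[
h(\x_t\mid V_t)-I_t=h(\x_t\mid V_t,\s_t)\ge h(\x_t\mid V_t,\s_t,r_t)=h(\x_{t-1}\mid V_t).
\]
Adding $h(\m_{t-1}\mid\Gh_{t-1})$ gives
\begin{equation}\label{eq:ent1}
h(\x_t,\m_{t-1}\mid\Gh_{t-1})\ge S_{t-1}+I_t.
\end{equation}
By Assumption~\ref{ass:nonconvex}, $\g_t$ is independent of $\m_{t-1}$ given $(\x_t,\Gh_{t-1})$. Given $\g_t$, the vector $\m_t$ is a translate of $\beta\m_{t-1}$. Hence
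\[
h(\m_t\mid\x_t,\Gh_{t-1})\ge h(\m_t\mid\x_t,\Gh_{t-1},\g_t)=h(\m_{t-1}\mid\x_t,\Gh_{t-1})+d\ln\beta.
\]
Adding $h(\x_t\mid\Gh_{t-1})$ gives
\begin{equation}\label{eq:ent2}
h(\x_t,\m_t\mid\Gh_{t-1})\ge h(\x_t,\m_{t-1}\mid\Gh_{t-1})+d\ln\beta.
\end{equation}
Finally, conditioning on the discrete variable $\Gb_t$ costs at most its entropy:
\begin{equation}\label{eq:ent3}
S_t\ge h(\x_t,\m_t\mid\Gh_{t-1})-H(\Gb_t\mid\Gh_{t-1}).
\end{equation}
Chaining \eqref{eq:ent1}--\eqref{eq:ent3} and summing over $t$, we obtain
\begin{equation}\label{eq:balance}
\sum_{t=1}^TI_t\le S_T-S_0+Td\ln(1/\beta)+H(\Gh_T).
\end{equation}

\emph{Final entropy.} We have $\E\norm{\x_T-\xin}_1\le d(\rho+\eta T)\le2K\sqrt N\,d\rho$. Since $\bar L_i+\bar\sigma_i\le\sqrt N\theta_i$, inequality~\eqref{eq:theta} also gives
\[
\E\norm{\m_T}_1\le d\gamma+\frac1N\sum_t\E\norm{\g_t}_1\le d\gamma+K\sum_i(\bar L_i+\bar\sigma_i)\le2K\sqrt N\,d\gamma.
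\]
Now $S_T\le h(\x_T)+h(\m_T)$, so Lemma~\ref{lem:rules}(iv) yields $S_T-S_0\le2d\ln(2eK\sqrt N)$. Insert this, \eqref{eq:history} and $\ln(1/\beta)\le2/N$ into~\eqref{eq:balance}:
\[
\sum_tI_t\le d\big(2K+3+6\ln(2K)+5\ln N\big)\le12dK.
\]
The last step uses $\ln(2K)\le3K/4$ and $\ln N\le K-2$.
\end{proof}

\begin{lem}\label{lem:correlation}
In both modes, $\sum_{t=1}^T\big|\E\inner{\nabla f(\w_t)}{\s_t-\bmu_t}\big|\le5T\Lambda/\sqrt N\le5T\eb$.
\end{lem}

\begin{proof}
In plain mode, apply Proposition~\ref{prop:info} with $V=V_t$, $\x=\x_t$ and $\Phi=\nabla f$. By Cauchy--Schwarz and Lemma~\ref{lem:entropy}, the sum is at most $\LE(2T\sum_tI_t)^{1/2}\le T\LE\sqrt{24d/N}$.

In smoothed mode, fix $t$ and $i$. Condition on the first $t-1$ rounds, on $r_t$, and on all coordinates of $\s_t$ and $\bzeta_t$ other than $i$. Let $\varphi_\pm$ be the conditional mean of $\partial_if(\w_t)$ when $s_{t,i}=\pm1$. These two numbers are averages of one function, bounded by $L_i$, over intervals of length $2\rho$ whose centers are $2\eta r_t$ apart. Hence $|\varphi_+-\varphi_-|\le2L_i\eta r_t/\rho$. The conditional mean of $\partial_if(\w_t)(s_{t,i}-\mu_{t,i})$ equals $\frac12(1-\mu_{t,i}^2)(\varphi_+-\varphi_-)$. Averaging and summing over $i$ bounds the $t$-th term by $\norm{\Lb}_1\eta/\rho=\Lambda/\sqrt N$.
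\end{proof}

\subsubsection{From Descent to Stationarity}

\begin{lem}\label{lem:momentum}
$\frac1T\sum_{t=0}^T\E\norm{\m_t}_1\le\Delta_f/(\eta T)+19\eb$.
\end{lem}

\begin{proof}
Let $\w_0=\x_0+\bzeta_0$, with $\bzeta_0$ an independent copy of $\bzeta_1$. The point $\x_{t-1}+\bzeta_t$ has the same law as $\w_{t-1}$. So Lemma~\ref{lem:exp}, applied conditionally on $(\x_{t-1},\s_t,\bzeta_t)$, gives
\[
\E f(\w_t)-\E f(\w_{t-1})=-\eta\,\E\inner{\nabla f(\w_t)}{\s_t}.
\]
Also $f(\w_0)\le f(\xin)+2\rho\Lambda$, and $2\rho\Lambda/\eta\le2N\eb\le T\eb$. The vector $\bmu_t$ is determined before $\g_t$. Telescoping and applying Lemma~\ref{lem:correlation}, we obtain
\begin{equation}\label{eq:descent}
\sum_t\E\inner{\g_t}{\bmu_t}=\sum_t\E\inner{\nabla f(\w_t)}{\bmu_t}\le\Delta_f/\eta+6T\eb.
\end{equation}

Consider the Huber function $\psi_G(z)=\int_0^z\clip(u/G)\,du$. It is convex and non-negative, vanishes at $0$, and is non-increasing in $G$. It satisfies $|z|-G/2\le\psi_G(z)\le|z|$ and
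\[
\psi_G(z+u)\le\psi_G(z)+u\clip(z/G)+\min\{u^2/(2G),2|u|\}.
\]
Write $m_{t,i}=\beta\big(m_{t-1,i}+g_{t,i}/(N\beta)\big)$. Convexity gives $\psi_G(\beta z)\le\beta\psi_G(z)$. Since $2\beta\ge1$, it follows that
\[
\psi_{G_{t,i}}(m_{t,i})\le\psi_{G_{t-1,i}}(m_{t,i})\le\beta\psi_{G_{t-1,i}}(m_{t-1,i})+\frac1N\Big(g_{t,i}\mu_{t,i}+T(v_{t,i}-v_{t-1,i})\Big).
\]
Let $\Psi_t=\sum_i\psi_{G_{t,i}}(m_{t,i})$. Summing over $i$ and $t$ and multiplying by $N$ gives
\[
\sum_{t=1}^T\Psi_t\le(N-1)\Psi_0+\sum_t\inner{\g_t}{\bmu_t}+T\norm{\vb_T}_1.
\]
Now use $\norm{\m_t}_1\le\Psi_t+\frac12\norm{\Gb_T}_1$ and $\Psi_0\le\norm{\m_0}_1\le\eb$:
\[
\sum_{t=0}^T\norm{\m_t}_1\le N\eb+\sum_t\inner{\g_t}{\bmu_t}+T\norm{\vb_T}_1+\frac T2\norm{\Gb_T}_1.
\]
By $N\le T/2$, inequality~\eqref{eq:descent} and Lemma~\ref{lem:scale}, the right side has mean at most $\Delta_f/\eta+(\frac12+6+6+\frac{13}2)T\eb$.
\end{proof}

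We can now finish the proof. The momentum update reads $\g_t=N(\m_t-\m_{t-1})+\m_{t-1}$, so
\[
\frac1N\sum_{t=a+1}^{a+N}\g_t=\m_{a+N}-\m_a+\frac1N\sum_{t=a}^{a+N-1}\m_t.
\]
The index $a$ is independent of the run and uniform on more than $T/2$ values. Each of the three terms on the right therefore has expected $\ell_1$-norm at most $\frac2T\sum_{t=0}^T\E\norm{\m_t}_1$.

Each round lies in the window with probability at most $2N/T$. By Lemma~\ref{lem:vbe} and Jensen's inequality,
\[
\E\Big|\frac1N\sum_{t=a+1}^{a+N}\xi_{t,i}\Big|\le\big(4N^{1-p}\bar\sigma_i^p\big)^{1/p}\le4\theta_i.
\]
With~\eqref{eq:theta} and Lemma~\ref{lem:momentum}, this proves
\begin{equation}\label{eq:window}
\E\Big\Vert\frac1N\sum_{t=a+1}^{a+N}\nabla f(\w_t)\Big\Vert_1\le\frac{6\Delta_f}{\eta T}+118\eb.
\end{equation}

Let $Z=\sum_{t=a+2}^{a+N}r_t$, which has mean and variance $N-1$. The radius of the window satisfies
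\begin{equation}\label{eq:radius}
Q:=\max_{a<t\le a+N}\norm{\w_t-\xb}_\infty\le2\rho+\eta Z\le\eta(2N+Z).
\end{equation}
Since $\E Z^2\le N^2$, we get $\E Q^2\le9\eta^2N^2$. The uniform distribution on the window has mean $\xb$, so it is admissible in the definition of stationarity. With the stated $\eta$ and $K$,
\[
\E\norm{\nabla f(\xb)}^{[\delta]}_{1,\infty}\le\frac{6\Delta_f}{\eta NK}+118\eb+9\delta\eta^2N^2\le\frac\epsilon4+\frac\epsilon2+\frac\epsilon4.
\]
This proves the theorem. \qed

\subsection{Proofs of Propositions~\ref{prop:linear} and~\ref{prop:stuck}}\label{sec:proof-examples}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\X=[-\frac12,\frac12]$. The algorithm projects $x_t-\sign(g_t+G_tn_t)/\sqrt{2t}$ onto $\X$, where $G_t=\max_{j\le t}|g_j|$. Put $B=2\sqrt T$. For $t\le T/2$, let $f_t=0$, and let $g_t$ independently equal $B$ or $-B$ with probability $1/(2B^2)$ each, and $0$ otherwise. For $t>T/2$, let $f_t(x)=bx$ and $g_t=b$, where $b\in\{\pm1\}$. The comparator is $-b/2$, so each round has non-negative regret.

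With probability at least $1-e^{-1/8}\ge1/9$, we have $G_{T/2}=B$. Condition on this event, and couple the runs $x_t^\pm$ for $b=\pm1$ through the same randomness. In each later round their signs differ with probability $1/B$, and the step size is at most $1/\sqrt T$. Projection is non-expansive, so
\[
\E|x_t^+-x_t^-|\le\frac T2\cdot\frac2{\sqrt T}\cdot\frac1B=\frac12.
\]
The regrets of the two runs in such a round add up to $1+x_t^+-x_t^-$, whose conditional mean is at least $\frac12$. For one value of $b$, the expected total regret is thus at least $\frac19\cdot\frac T2\cdot\frac14$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stuck}]
Choose $\omega\ge2$ with $\omega\eta_t\in\pi\mathbb Z$ for all $t\le T$. Let $\varphi(z)=z$ for $z\ge-1$ and $\varphi(z)=e^{z+1}-2$ otherwise. Start at the origin, with
\[
f(\x)=\varphi(x_1+x_2)+\frac2\omega\sin\big(\omega(x_1-x_2)\big).
\]
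Wherever $x_1+x_2=0$ and $\omega(x_1-x_2)\in2\pi\mathbb Z$, the gradient is $(3,-1)$. As long as only this gradient has been seen, $\m_t=(3,-1)$ and $\Gb_t=(3,1)$, so the sign vector is almost surely $(1,-1)$. The resulting step preserves both conditions. Hence all iterates lie on the line $x_1+x_2=0$.

Let $\x$ be on this line, let $\y$ be a random vector, and put $W=\E\norm{\y-\x}_\infty^2$. We have $\partial_1f+\partial_2f=2\varphi'\ge0$, with value $2$ whenever $\norm{\y-\x}_\infty\le\frac12$. By Markov's inequality, $\norm{\E\nabla f(\y)}_1\ge2(1-4W)_+$. Finally, $2(1-4W)_++\delta W\ge\min\{2,\delta/4\}$.
\end{proof}

\subsection{Technical Lemmas}

\begin{lem}[Exponential scaling~\cite{zhangcutkosky}]\label{lem:exp}
If $f$ is differentiable and Lipschitz and $r\sim\mathrm{Exp}(1)$, then $\E f(\x+r\ub)-f(\x)=\E\inner{\nabla f(\x+r\ub)}{\ub}$ for all $\x,\ub\in\R^d$.
\end{lem}

\begin{proof}
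By Fubini's theorem, both sides equal $\int_0^\infty e^{-z}\inner{\nabla f(\x+z\ub)}{\ub}\,dz$.
\end{proof}

\begin{lem}[von Bahr and Esseen~\cite{vbe}]\label{lem:vbe}
Real martingale differences $X_1,\dots,X_n$ satisfy $\E|\sum_jX_j|^p\le2\sum_j\E|X_j|^p$ for $1\le p\le2$.
\end{lem}

\begin{lem}[Standard entropy rules; see~\cite{cover}]\label{lem:rules}
Let $\y\in\R^d$ and $\z$ be integrable random vectors, and let $W,W'$ be arbitrary random variables. Then $h(\y\mid W)\in[-\infty,\infty)$, with value $-\infty$ if there is no conditional density, and the following hold.
\begin{enumerate}
\item[(i)] $h(\y,\z\mid W)=h(\z\mid W)+h(\y\mid\z,W)$. Also $h(\y\mid W,W')\le h(\y\mid W)$, with equality if $\y$ and $W'$ are independent given $W$.
\item[(ii)] If $\z$ is a function of $W$ and $c>0$, then $h(c\y+\z\mid W)=h(\y\mid W)+d\ln c$.
\item[(iii)] If $A$ is discrete with finite entropy, then $h(\y\mid W)=h(\y\mid W,A)+I(A;\y\mid W)$ and $I(A;\y\mid W)\le H(A\mid W)$.
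\item[(iv)] If $\E\norm{\y}_1\le db$, then $h(\y)\le d\ln(2eb)$.
\end{enumerate}
\end{lem}

\section{StoSignum and Goldstein Stationary Points}\label{sec:goldstein}

Following~\cite{cutkosky,yu}, let $\norm{\nabla f(\x)}_{1,\infty}^{[\delta]_{\mathrm{Gs}}}$ be the infimum of $\Vert\frac1n\sum_{j=1}^n\nabla f(\y_j)\Vert_1$ over all finite families $\y_1,\dots,\y_n$ with average $\x$ and $\norm{\y_j-\x}_\infty\le\delta$. The same algorithm controls this measure.

\begin{thm}\label{thm:goldstein}
In the setting of Theorem~\ref{thm:nonconvex}, keep $N$, $\gamma$ and $K_0$, and set $\eta=\delta/(4N)$ and $K=\lceil\max\{48\Delta_f/(\delta\epsilon),K_0\}\rceil$. Then $\E\norm{\nabla f(\xb)}_{1,\infty}^{[\delta]_{\mathrm{Gs}}}\le\epsilon$.
\end{thm}

For small $\epsilon$, the number of sign steps is $O\big(\Delta_f\delta^{-1}\epsilon^{-1}[(\Lambda/\epsilon)^2+(\norm{\bsig}_1/\epsilon)^{p/(p-1)}]\big)$. The exponents of $\delta$ and $\epsilon$ are those of the full-precision Euclidean bounds in~\cite{cutkosky,liuoco}.

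\begin{proof}
When $Q\le\delta$, the points of the output window form an admissible family. By~\eqref{eq:radius}, $Q>\delta$ requires $Z>2N$, which has probability at most $1/N$ by Chebyshev's inequality. On that event, use the family consisting of $\xb$ alone, whose gradient has $\ell_1$-norm at most $\Lambda$. By~\eqref{eq:window} and $\Lambda/N\le\eb$, the expected measure is at most $24\Delta_f/(\delta K)+119\eb\le\epsilon$.
\end{proof}

\end{document}
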